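# Limits of Parallel Approximation for Complete Linkage Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, for fixed $d\ge2$, computing an $\varepsilon$-approximate complete linkage clustering of $n$ points in Euclidean $d$-space is at least as hard as evaluating arbitrarily long Boolean programs with $\Omega(\varepsilon^{1-d})$ bits of memory. The hard instances have $O(n)$-bit coordinates. Conversely, for coordinates of polynomially many bits, $2^{O(\varepsilon^{1-d})}n^{O(1)}$ processors find an $\varepsilon$-approximation in time polynomial in $\log n$ and $1/\varepsilon$. The problem is therefore in NC for $\varepsilon=(\log n)^{-1/(d-1)}$. This accuracy is optimal up to a constant factor unless NC contains everything decidable in polynomial time within some superlogarithmic space bound. On the line, the exact clustering is in NC.

## 1. Introduction

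The complete linkage (c-link) distance $\delta(C,C')$ between two point sets is the largest distance from a point of $C$ to a point of $C'$. The c-link method starts from singletons and builds a hierarchy by repeatedly uniting two clusters at minimum c-link distance. If each merging may exceed the current minimum by a factor $1+\varepsilon$, the result is called an *$\varepsilon$-approximation*.

Krznaric and Levcopoulos [7] computed an $\varepsilon$-approximation of $n$ points in the plane in $O(n\log n+n\log^2(1/\varepsilon))$ time, and the exact hierarchy in $O(n\log^2n)$ time. They later obtained $O(n\log n)$ time for constant $\varepsilon$ in every fixed dimension [8]. In the planar bound accuracy is cheap, and the *spread* of the input (the ratio of the largest to the smallest distance) plays no role. We ask how much of this a parallel algorithm can retain.

A practical parallel c-link algorithm was given by Yu et al. [14]. The closest complexity results concern other linkages. Dhulipala et al. [4] showed that average linkage on graphs is P-complete but can be approximated in polylogarithmic depth, and Bateni et al. [3] placed it in NC on paths with polynomial aspect ratio. For points of polynomial spread in fixed dimension, Bateni et al. [2] gave NC algorithms for centroid and Ward's linkage with constant $\varepsilon$. They also proved centroid linkage CC-hard in unbounded dimension. We know of no earlier result that locates the accuracy at which a linkage method stops being parallelizable.

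We consider Euclidean space of fixed dimension $d\ge2$ and integer coordinates of polynomially many bits, so the spread may be exponential. We prove two bounds with the same exponent.

- Every Boolean program with $w$ one-bit registers can be turned into a point set such that *every* $\varepsilon$-approximation with $\varepsilon\le c\,w^{-1/(d-1)}$ reveals its output. Here $c>0$ depends only on $d$, and not on the length of the program.
- An $\varepsilon$-approximation can be computed in time $(\varepsilon^{-1}\log n)^{O(1)}$ with $2^{O(\varepsilon^{1-d})}n^{O(1)}$ processors.

In the plane, then, $\varepsilon=1/\log n$ is attainable in NC. If $\varepsilon=1/(\log n\log\log n)$ were attainable, NC would contain every language decidable simultaneously in polynomial time and $O(\log n\log\log n)$ space. To our knowledge no such inclusion is known for any superlogarithmic space bound. We also obtain an unconditional equivalence: all inverse polylogarithmic accuracies are attainable in NC if and only if $\mathrm{SC}\subseteq\mathrm{NC}$. Here SC is simultaneous polynomial time and polylogarithmic space.

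The exponent has a simple explanation. While the clusters double in size, a decision can be forced to propagate across about $1/\varepsilon$ of them. Information that is to survive many doublings must keep moving outward through a sphere of that radius, and such a sphere meets about $\varepsilon^{1-d}$ clusters.

Section 2 collects definitions and a packing lemma. Section 3 contains the lower bound construction and Section 4 the algorithm. In Section 5 we derive the threshold and treat the line.

## 2. Preliminaries

Hidden constants depend only on $d$. Parallel algorithms run on a PRAM with bit costs, and NC means polylogarithmic time with polynomially many processors. Cubes are axis-parallel.

**Definition 2.1** ([7]). An *$\varepsilon$-procedure* starts with singletons and merges two clusters at a time until one remains. The c-link distance of each merged pair is at most $1+\varepsilon$ times that of a currently closest pair. The resulting tree is an *$\varepsilon$-approximation*.

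Given a run of an $\varepsilon$-procedure, let $\mathcal P(h)$ be its first clustering in which every two clusters have c-link distance greater than $h$. All earlier mergings have distance at most $(1+\varepsilon)h$, which gives the following.

**Fact 2.2.** *Every cluster of $\mathcal P(h)$ has diameter at most $(1+\varepsilon)h$. If $h\le h'$, then $\mathcal P(h)$ refines $\mathcal P(h')$.*

The next lemma is the $d$-dimensional form of Lemma 2.5 in [7]. Its proof uses the counting of types from that paper.

**Lemma 2.3.** *If $\varepsilon\le1/(10d)$, a cube of side $O(h)$ meets $O(1)$ clusters of $\mathcal P(h)$.*

*Proof.* Put $\lambda=2^{1/(3d)}>1+1/(5d)$. Take a grid with cells of diameter $h/(10d)$, and let the *type* of a cluster of $\mathcal P(h)$ be the set of cells it meets. Two clusters of equal type have c-link distance at most $\lambda h$. Hence at most one cluster of each type is still unmerged in $\mathcal P(\lambda h)$.

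So if a cube of side at most $24h$ contains $N$ clusters of $\mathcal P(h)$, it contains at most $N/2+T$ clusters of $\mathcal P(\lambda h)$, where $T=O(1)$ bounds the number of types. Repeating this $3d$ times, it contains at most $8^{-d}N+2T$ clusters of $\mathcal P(2h)$.

Let $M(h)$ be the largest number of clusters of $\mathcal P(h)$ meeting a cube of side $8h$. The clusters of $\mathcal P(2h)$ meeting a cube of side $16h$ lie in the concentric cube of side $24h$. Thus $M(2h)\le(3/8)^dM(h)+2T$. Since $M(h)\le1$ for all sufficiently small $h$, we always have $M(h)\le4T$. □

**Definition 2.4.** A *program of width $w$ and length $L$* has one-bit registers $x_1,\dots,x_w$, initially 1, and a sequence of $L$ instructions of the form $x_i:=\neg(x_j\wedge x_k)$. Its output is the final value of $x_1$. The width is given in unary.

Updating the configuration of a machine step by step, with its input hard-wired, gives the following standard fact (see [12]).

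**Fact 2.5.** *Suppose a language is decided in polynomial time and $O(s(m))$ space, where $s(m)\ge\log m$ is polynomially bounded and computable from $1^m$ in logarithmic space. Then an input of length $m$ can be converted in logarithmic space into a program of width $O(s(m))$ that outputs the answer.*

## 3. Simulating a Program by a Point Set

We draw the program in a strip of the triangular lattice and then wind the strip onto a cone. Signals travel along alternating paths, as in greedy matching [10]. Fan-out comes from clusters of three points.

### 3.1. Networks

A *node* is a pair $[x,y]$ of integers of equal parity. We place it in the plane at

$$(t,s)=\bigl(3x-y,\ (x+9y)/\sqrt3\bigr)$$

and call $t$ its *time*. Two nodes are *adjacent*, or joined by an *edge*, if they differ by one of the steps

$$U=[1,1],\qquad D=[1,-1],\qquad H=[2,0].$$

These steps increase the time by 2, 4, and 6, respectively. We have $t^2+s^2=\frac{28}3(x^2+3y^2)$. Hence adjacent nodes are at distance $\rho=\sqrt{112/3}<6.2$, and other distinct nodes are at distance at least $\sqrt3\rho$.

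The earlier end of an edge is a *predecessor* of the later end, which is its *successor*. The time $t(uv)$ of an edge is the integer $(t(u)+t(v))/2$.

**Definition 3.1.** In a finite set of nodes, a *fork* consists of nodes $a$, $b=a+U$, $b'=b+U$, and $c=a+H$ such that:

- the successors of $a$ are exactly $b,c$, and those of $b$ are exactly $b',c$;
- $b$, $b'$, and $c$ have no further predecessors.

The set is a *network* if every node has at most one successor, except for the nodes $a$ and $b$ of forks. The *value* of a node is 1 if none of its predecessors has value 1, and 0 otherwise. In this rule the node $c$ of a fork ignores its predecessor $b$.

Thus values alternate along a path, and in a fork both $b$ and $c$ carry the negation of $a$.

**Lemma 3.2.** *A program of width $w$ and length $L$ can be converted in logarithmic space into a network of $n$ nodes, where $w+L\le n\le(w+L)^{O(1)}$. The $s$-coordinates lie in an interval of length $O(w)$, and the times have absolute value $O(n)$. The output is the value of a node $v^*$ that has one predecessor $u^*$ and no successor.*

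*Proof.* We first arrange $w+O(1)$ registers in a row and use only three *local* instructions: negate a register; set a register to 1; replace each of two neighboring registers by their conjunction.

A value is copied into an unused neighbor by setting that neighbor to 1 and taking the conjunction. Regard the values in use as a list. With $O(w)$ local instructions we can then duplicate, delete, or negate an entry, or replace two consecutive entries by their conjunction or disjunction.

To replace $(x,y)$ by $x\oplus y$, form $(x,m,m,y)$ with $m=\neg(x\wedge y)$, and compute $(x\wedge m)\vee(m\wedge y)$. To exchange $x$ and $y$, form $(x,r,r,y)$ with $r=x\oplus y$, and compute $(x\oplus r,\,r\oplus y)$. This is the usual planar crossover [5], [11]. With exchanges available, each original instruction takes $O(w^2)$ local instructions and $O(1)$ extra registers.

Now let node $[36m,\,4k-4m]$ represent register $k$ after $m$ local instructions. Each instruction is drawn as a *gate part* that advances by $[16,0]$, followed on every register by the path $H^4(DH)^4$. This path advances by $[20,-4]$ in twelve steps, so it preserves values. The gate parts are as follows.

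1. An unaffected register follows $H^8$.
2. A negated register follows $HUHDH^5$, which has nine steps.
3. For a register set to 1, only the two end nodes are present. The second has no predecessor and thus has value 1.
4. For a conjunction, translate the two starting nodes to $[0,2]$ and $[0,-2]$. They follow $HDHD$ and $HUHU$, respectively, and meet at $[6,0]$. Next comes the fork $a=[8,0]$, $b=[9,1]$, $b'=[10,2]$, $c=[10,0]$. From $b'$ the path $H^3$ leads to $[16,2]$, and from $c$ the path $DHDH$ leads to $[16,-2]$.

In case 4 both predecessors of $[6,0]$ carry negated inputs, so $[6,0]$ carries the conjunction. So do $b$ and $c$, and hence the two end nodes, which are four steps from $b$ and $c$, respectively.

Adding $U$, $D$, and $H$ to each listed node shows that the only edges are those of the listed paths and forks. We therefore have a network. The node $[36m,4k-4m]$ has $s=36k/\sqrt3$, independently of $m$, which gives the bound on $s$. Let $v^*$ be the last node of the output register. □

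### 3.2. Winding the Strip onto a Cone

The cone is spanned by a long coil on the unit sphere.

**Lemma 3.3.** *For every sufficiently small $\alpha>0$ there is a curve $\gamma:[0,Y]\to\mathbb R^d$ on the unit sphere, with $Y=\Omega(\alpha^{2-d})$, such that*

$$|\gamma(y)-\gamma(y')|=(1+O(\alpha^2))\,|y-y'|\quad\text{if }|y-y'|\le20\alpha,$$

*and $|\gamma(y)-\gamma(y')|\ge10\alpha$ otherwise.*

*Proof.* For $d=2$ take an arc of length 1 on the unit circle.

For $d\ge3$ consider the points of the grid $10\alpha\mathbb Z^{d-2}$ in $[0,1/(2d)]^{d-2}$. Let $z(y)$ run at speed $20\alpha$ along a back-and-forth Hamiltonian path of this grid. This takes $Y=\Omega(\alpha^{2-d})$ units of the parameter, and $|z|\le1/2$ throughout. Define

$$r=\sqrt{1-|z|^2},\qquad\varphi(y)=\int_0^y\frac{d\xi}{r(\xi)},\qquad\gamma=(r\cos\varphi,\ r\sin\varphi,\ z).$$

With primes denoting values at $y'$,

$$|\gamma-\gamma'|^2=|z-z'|^2+(r-r')^2+4rr'\sin^2\frac{\varphi-\varphi'}2 .$$

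Let $\Delta=|y-y'|$, and note that $z$ and $r$ are $O(\alpha)$-Lipschitz.

If $\Delta\le20\alpha$, the first two terms are $O(\alpha^2\Delta^2)$. Moreover, $r'=r(1+O(\alpha^2))$ and $|\varphi-\varphi'|=(\Delta/r)(1+O(\alpha^2))$, so the last term is $\Delta^2(1+O(\alpha^2))$.

If $20\alpha<\Delta\le1$, then $\Delta\le|\varphi-\varphi'|\le2/\sqrt3$. The last term gives $|\gamma-\gamma'|\ge\sqrt3\sin(\Delta/2)\ge\Delta/2>10\alpha$.

If $\Delta>1$, then $z$ and $z'$ are more than two edges apart along the path. They lie on disjoint grid edges, so $|z-z'|\ge10\alpha$. □

Take the network of Lemma 3.2 and shift $s$ so that its minimum is 0. Choose a power of two $\alpha=\Theta(w^{-1/(d-1)})$ with a sufficiently small constant. Then $\alpha s(v)\le Y$ for all nodes, and we can map $v$ to

$$\Phi(v)=e^{\alpha t(v)}\,\gamma(\alpha s(v)).$$

We claim that, for distinct nodes $u$ and $v$,

$$|\Phi(u)-\Phi(v)|=(1+O(\alpha^2))\,\alpha\rho\,e^{\alpha t(uv)}\quad\text{if they are adjacent},\tag{1}$$

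$$|\Phi(u)-\Phi(v)|\ge\tfrac32\,\alpha\rho\,e^{\alpha t(v)}\quad\text{otherwise}.\tag{2}$$

To see this, write $\Delta t$ and $\Delta s$ for the differences of their coordinates. Since $\gamma$ lies on the unit sphere,

$$|\Phi(u)-\Phi(v)|^2=e^{\alpha(t(u)+t(v))}\Bigl(4\sinh^2\frac{\alpha\Delta t}2+|\gamma(\alpha s(u))-\gamma(\alpha s(v))|^2\Bigr).$$

If $|\Delta t|,|\Delta s|\le20$, the bracket equals $\alpha^2(\Delta t^2+\Delta s^2)(1+O(\alpha^2))$. This proves (1), and also (2) in this case. If $|\Delta t|\le20<|\Delta s|$, the distance is at least $10\alpha e^{\alpha(t(v)-10)}$. If $|\Delta t|>20$, the norms of the two points differ by at least $(1-e^{-20\alpha})e^{\alpha t(v)}$. Since $\frac32\rho<10$, (2) follows for small $\alpha$.

### 3.3. The Behavior of an ε-Procedure

Identify the nodes with their images, and consider any $\varepsilon$-procedure on them with $\varepsilon\le\alpha/2$. For an integer $k$, put $h_k=\alpha\rho e^{\alpha(k+1/4)}$ and $\mathcal P_k=\mathcal P(h_k)$.

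By (1), an edge of time at most $k$ has length at most $h_k$, and a later edge has length greater than $(1+\varepsilon)h_k$. By (2), a node not adjacent to $v$ is farther than $(1+\varepsilon)h_{t(v)+3}$ from $v$. Fact 2.2 and the definition of $\mathcal P_k$ give two rules.

**(A)** If $k\le t(v)+3$, every other node in the cluster of $v$ in $\mathcal P_k$ is joined to $v$ by an edge of time at most $k$.

**(B)** No two clusters of $\mathcal P_k$ are completely joined by edges of time at most $k$.

Rule (A) is what allows the program to be arbitrarily long: the large clusters formed from old nodes cannot reach the nodes currently in use.

**Lemma 3.4.** *For $t(v)\le k\le t(v)+3$, the cluster of $v$ in $\mathcal P_k$ contains a predecessor of $v$ if and only if $v$ has value 0.*

*Proof.* We use induction on $t(v)$. Suppose first that $v$ is not the node $c$ of a fork. For each predecessor $u$ of $v$, Definition 3.1 implies that $uv$ is strictly the earliest edge leaving $u$, and that no predecessor of $u$ is adjacent to $v$.

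If $u$ has value 0, it shares a cluster with one of its predecessors from $\mathcal P_{t(u)}$ on. By (A), this cluster does not contain $v$ in $\mathcal P_k$. This settles the case in which $v$ has value 1.

Otherwise some predecessor $u$ has value 1. Let $m=t(uv)$, so that $t(u)<m\le t(u)+3$ and $m<t(v)$. By induction and (A), the cluster of $u$ in $\mathcal P_m$ is $\{u\}$ or $\{u,v\}$. In the first case (B) shows that $v$ is not a singleton, and by (A) its companions are predecessors. So in both cases $v$ shares a cluster with a predecessor from $\mathcal P_m$ on.

Now let $v=c$ in a fork. The edges $ab$, $ac$, $bb'$, $bc$ have times $t(a)+1$, $t(a)+3$, $t(a)+3$, $t(a)+4$, and both $b$ and $b'$ are earlier than $c$.

Suppose $a$ has value 1. Then $b$ has value 0, so $a$ and $b$ are together in $\mathcal P_{t(a)+4}$. By (A) applied to $b$ and to $b'$, their cluster is $\{a,b\}$ or $\{a,b,c\}$. In the former case $c$ would be a singleton by (A), contradicting (B). Hence $c$, which has value 0, is together with $a$.

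Suppose $a$ has value 0. Then $b'$ has value 0 too. By induction, in $\mathcal P_k$ the node $a$ is together with a predecessor of $a$, and $b$ is together with $b'$. Neither companion is adjacent to $c$. By (A), the node $c$, which has value 1, is together with neither $a$ nor $b$. □

**Theorem 3.5.** *For every $d\ge2$ there are a constant $c>0$ and a logarithmic-space algorithm with the following property. Given a program of width $w$ and length $L$, it produces $n\ge L$ points of $\mathbb Z^d$ with $O(n)$-bit coordinates, two of them marked. In every $\varepsilon$-approximation with $0\le\varepsilon\le c\,w^{-1/(d-1)}$, the two marked points form a cluster if and only if the program outputs 0.*

*Proof.* Mark $u^*$ and $v^*$. If $v^*$ has value 0, its cluster in $\mathcal P_{t(v^*)}$ is $\{u^*,v^*\}$, by Lemma 3.4 and (A). Otherwise $u^*$ has value 0. Its cluster in $\mathcal P_{t(u^*)}$ then contains a predecessor of $u^*$ but not $v^*$, so $\{u^*,v^*\}$ is never a cluster.

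It remains to make the coordinates integral. By (1) and (2), moving each $\Phi(v)$ by at most $\alpha^3|\Phi(v)|$ changes all distances by a factor $1+O(\alpha^2)$. This preserves (A) and (B). Each point may therefore be replaced by a power of two times an integer vector of $O(\log(1/\alpha))$ bits. Such a representation can be computed with $O(\log n)$-bit arithmetic, using a Riemann sum for $\varphi$. The exponents have absolute value $O(n)$, and a common scaling completes the construction. □

## 4. A Matching Parallel Algorithm

Let $d\ge2$, and let $S$ consist of $n$ distinct integer points in $[0,2^B)^d$. We may assume $\varepsilon\le1/(10d)$. We first define a particular $\varepsilon$-procedure with $O(B)$ phases, and then show how to find all its phases at once.

### 4.1. A Local ε-Procedure

Put $q=\lceil5/\varepsilon\rceil+2$, $u_i=d\,2^i$, and $l_i=qu_i$. Multiply all coordinates by $l_0$.

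In phase $i$ each cluster is represented by a *sketch*, a convex polytope (possibly degenerate) with vertices in $2^i\mathbb Z^d$. Sketches play the role of the $k$-extremes in [7]. Initially they are the input points. Whenever two sketches become equal, we identify them and merge their clusters. Let $\mathcal F_i$ be the set of sketches at the start of phase $i$.

The *blocks* of phase $i$ are the half-open cubes of side $6l_i$ with corners in $3l_i\mathbb Z^d$. They form $2^d$ tilings of space, and every set of diameter at most $2l_i$ lies in some block.

The phase has rounds $j=1,\dots,q$, with thresholds $\theta_j=(q+j)u_i$. Each round has one *step* for each tiling. In a step, every block of the tiling does the following:

> While the block contains two sketches at c-link distance at most $\theta_j$, replace the lexicographically first such pair by the convex hull of its union, and merge the two clusters.

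After round $q$, the vertices of each sketch are rounded down to $2^{i+1}\mathbb Z^d$, and their convex hull becomes the new sketch.

**Lemma 4.1.** *During round $j$ all sketches have diameter at most $\theta_j$, and after it any two have c-link distance greater than $\theta_j$. The method is an $\varepsilon$-procedure and ends by phase $B+d$. A cube of side $O(l_i)$ meets $O(1)$ members of $\mathcal F_i$.*

*Proof.* Mergings preserve the diameter bound. Rounding leaves diameter at most $2l_i+\sqrt d\,2^i\le(q+1)u_{i+1}$, which is the first threshold of the next phase.

Suppose two sketches at distance at most $\theta_j$ remained after round $j$. Their union lies in a block. At the end of that block's step, they contained two different sketches at distance at most $\theta_j$, which is impossible.

In phase $i$, the Hausdorff distance between a sketch and the convex hull of its cluster is at most $\sqrt d\sum_{k<i}2^k<u_i$. Sketches thus give c-link distances with error at most $2u_i$. Count the identifications caused by rounding as part of the following round. A merging in round $j$ then has distance at most $(q+j+2)u_i$. Since the end of the preceding round, or since the start, all pairs have had distance at least $(q+j-3)u_i$. The ratio is at most $1+5/(q-2)\le1+\varepsilon$.

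All sketches lie in $[0,l_B)^d$, so only one survives phase $B+d$. Finally, the clustering at the start of phase $i$ is a coarsening of $\mathcal P(l_i/2)$, and the last claim follows from Lemma 2.3. □

In particular, a block always contains $O(1)$ sketches. A phase can therefore be executed in time $(q\log(nB))^{O(1)}$ with $(qnB)^{O(1)}$ processors.

Put $R=7\cdot2^dq$. In the rest of this section, neighborhoods are taken in the maximum norm.

**Observation 4.2.** *For any region $X$, the members of $\mathcal F_{i+1}$ meeting $X$ are determined by the members of $\mathcal F_i$ meeting the $Rl_i$-neighborhood of $X$. The members of $\mathcal F_i$ meeting $X$ are determined by the input points in that same neighborhood.*

*Proof.* Each of the $2^dq$ steps has range $6l_i$, and rounding has range $2^i$. The second statement follows from the first because $l_0+\dots+l_{i-1}<l_i$. □

### 4.2. Guessing the Sketches Near a Point

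Fix a point $p$, and let $K(r)$ be the closed cube with center $p$ and side $2r$. Suppose that, for every $i$, we know the members of $\mathcal F_i$ not contained in $K(Rl_i)$. We call this the *exterior data*.

There may be on the order of $q^d$ unknown sketches in a phase. We show that $O(q^{d-1})$ bits determine all of them. The argument resembles the use of crossing sequences [6].

**Lemma 4.3.** *Given the members of $\mathcal F_i$ not contained in $K(r)$, and $O((1+r/l_i)^{d-1})$ suitable bits of advice, we can compute the members of $\mathcal F_{i+1}$ not contained in $K(r+13l_i)$. The resource bounds are those of executing a phase.*

*Proof.* Call a block *outer* if it is not contained in $K(r+12l_i)$. Call it a *border* block if it is not outer but meets an outer block. Blocks of both kinds are disjoint from $K(r)$, so we know the members of $\mathcal F_i$ that they contain. The border blocks lie in $K(r+12l_i)\setminus K(r)$. By volume there are $O((1+r/l_i)^{d-1})$ of them.

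The *record* of a block $Q$ lists the rounds in which $Q$ merges something, together with the contents of $Q$ after its step in each such round. We claim that $O(1)$ bits specify it.

Every sketch that appears in $Q$ is the convex hull of some of the $O(1)$ members of $\mathcal F_i$ in $Q$. So there are $O(1)$ possible contents. If $Q$ merges two sketches in a round $j>1$, their c-link distance lies in $(\theta_{j-1},\theta_j]$ by Lemma 4.1. This distance is attained at vertices, so it equals the c-link distance of two members of $\mathcal F_i$ in $Q$. Hence only $O(1)$ rounds are possible, and we can compute which. This proves the claim.

The advice consists of the records of the border blocks. Step by step, we maintain all current sketches that lie in some outer block. If such a sketch is created or destroyed by a block $Q$, then $Q$ is outer or border. In the first case we know the entire contents of $Q$ and execute its step. In the second case we consult its record.

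After the last round, every sketch not contained in $K(r+12l_i)$ lies in an outer block and is therefore known. Rounding moves vertices by less than $l_i$, and the lemma follows. □

**Lemma 4.4.** *From the exterior data we can compute, for each $i$, a list of $2^{O(q^{d-1})}$ candidates that includes $\mathcal F_i$. This takes time $(q\log(nB))^{O(1)}$ with $2^{O(q^{d-1})}(nB)^{O(1)}$ processors.*

*Proof.* Let $a=i-\lceil\log_2R\rceil$. If $a<0$, compute $\mathcal F_i$ directly. Otherwise start from the exterior data of phase $a$, and apply Lemma 4.3 to the phases $k=a,\dots,i-1$ with radii $r_k=Rl_a+13(l_k-l_a)$. The total length of the advice is

$$\sum_{k=a}^{i-1}O\bigl((R\,2^{a-k}+14)^{d-1}\bigr)=O(q^{d-1}).$$

Since $r_i\le14l_i$, only the $O(1)$ members of $\mathcal F_i$ inside $K(14l_i)$ remain unknown. In units of $2^i$, each is a lattice polytope in a cube of side $O(q)$.

By a theorem of Andrews [1], a convex lattice polytope of volume $V>0$ in $\mathbb R^d$ has $O(V^{(d-1)/(d+1)})$ vertices. Taking the Minkowski sum with a unit cube does not decrease the number of vertices. So even a degenerate sketch has $O(q^{d(d-1)/(d+1)})$ vertices, and listing them takes $O(q^{d-1})$ bits.

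We try all advice strings and vertex lists in parallel. A trial is abandoned if it is malformed or exceeds the bounds of Lemma 4.1 on diameters or on the number of sketches per block. Each trial executes $O(\log q)$ phases, and the correct one produces $\mathcal F_i$. □

### 4.3. Dividing at the Median

To obtain the exterior data, let each coordinate $p_k$ of $p$ be a median of the $k$th coordinates of $S$. Each of the $2d$ sets

$$\{x\in S:x_k<p_k\},\qquad\{x\in S:x_k>p_k\}$$

has at most $n/2$ points. Recursively and in parallel, compute all the families $\mathcal F_i$ for these sets, using the same grids and blocks.

A sketch not contained in $K(Rl_i)$ meets a half-space $x_k<p_k-Rl_i$ or $x_k>p_k+Rl_i$. By Observation 4.2, the sketches meeting that half-space are the same for $S$ as for the corresponding subset. The recursive calls therefore supply the exterior data.

Now build the lists of Lemma 4.4 for all $i$ simultaneously. Execute phase $i$ on every candidate in list $i$, abandoning trials as before. If the result occurs in list $i+1$, set a pointer to it. The path of pointers starting at $\mathcal F_0$ is $\mathcal F_0,\mathcal F_1,\dots$, and pointer jumping finds it in $O(\log(nB))$ rounds.

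The recursion has depth $O(\log n)$ and $n^{O(1)}$ calls. When it has finished, we execute all phases of $S$ once more, in parallel, and record what becomes of each sketch. Suppressing the nodes with one child in the resulting tree gives the hierarchy. We have proved the following.

**Theorem 4.5.** *Let $d\ge2$ be fixed and $0<\varepsilon\le1$. An $\varepsilon$-approximation for $n$ points of $\mathbb R^d$ with $B$-bit integer coordinates can be computed deterministically in time $(\varepsilon^{-1}\log(nB))^{O(1)}$ with $2^{O(\varepsilon^{1-d})}(nB)^{O(1)}$ processors.*

## 5. The Threshold

In this section the coordinates are integers of at most $n^2$ bits. Any larger polynomial would serve equally well.

**Theorem 5.1.** *Fix $d\ge2$. Let $g$ be a nondecreasing integer function with $1\le g(n)\le n$, computable from $1^n$ in logarithmic space, and put*

$$\varepsilon(n)=(g(n)\log n)^{-1/(d-1)}.$$

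1. *If $g$ is bounded, an $\varepsilon(n)$-approximation can be computed in NC.*
2. *If an $\varepsilon(n)$-approximation can be computed in NC, then NC contains every language decidable simultaneously in polynomial time and $O(g(m)\log m)$ space.*
3. *A $(\log n)^{-k}$-approximation can be computed in NC for every constant $k$ if and only if $\mathrm{SC}\subseteq\mathrm{NC}$.*

*Proof.* Part 1 follows from Theorem 4.5.

For part 2, Fact 2.5 turns an input of length $m$ into a program of width $w\le Cg(m)\log m$, for some constant $C$. Pad it with irrelevant instructions to length at least $m^b$, and apply Theorem 3.5. Then $g(n)\log n\ge bw/C$. For a sufficiently large constant $b$ we get $\varepsilon(n)\le c\,w^{-1/(d-1)}$, so the marked points reveal the answer. Taking $g$ polylogarithmic also proves the "only if" direction of part 3.

For the converse, let $q$ be polylogarithmic and use the recursion of Section 4.3. Given the exterior data, a sequential machine can compute the missing sketches phase by phase. By Observation 4.2, in phase $i$ it needs only the $O(q^d)$ sketches meeting $K(3Rl_i)$.

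We present the data of phase $i$ in units of $2^i$, relative to a point of $6l_i\mathbb Z^d$ nearest to $p$, together with the offsets between consecutive origins. This preparation is in NC. The machine then needs polynomial time and $q^{O(1)}+O(\log n)$ space. If $\mathrm{SC}\subseteq\mathrm{NC}$, all its output bits can be computed in NC. Using this in place of the candidate lists on each of the $O(\log n)$ levels gives an NC algorithm. □

On the line no approximation is needed. The proof balances the unknown hierarchy in the manner of Ruzzo [13].

**Theorem 5.2.** *For $d=1$, the exact c-link hierarchy, with ties resolved in favor of the leftmost pair, can be computed in NC.*

*Proof.* Clusters are intervals of consecutive points, and only neighbors merge. Order all intervals by length and then by left end. Clusters are created in this order, which we regard as time.

For intervals $A\subseteq I$, the *subproblem* $(I,A)$ asks for the run on $I$ in which $A$ is a single cluster from the start. Its *weight* is the number of initial clusters. It is *plain* if $A$ is one point. We use two observations.

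First, cut $I$ into parts, one of which contains $A$. The parts evolve independently until the first merging across a cut. That merging creates the earliest interval $J$ that is the union of two clusters present in different parts just before time $J$. It can thus be found in NC from the solutions of the parts.

Second, suppose the run on $(I,A)$ creates $J$, where $A\subseteq J$ or the subproblem is plain. Then the created clusters not contained in $J$ are exactly those of $(I,J)$. Indeed, in both runs the two sides of $J$ evolve on their own until time $J$, and afterwards the states agree.

An *iteration* tries, for every subproblem $(I,A)$, all neighboring intervals $Z,Z'\subseteq I$, where $A\subseteq Z$ unless the subproblem is plain. These cut $I$ into at most four parts. Suppose that the parts and $(I,Z\cup Z')$ are already solved, and that the first merging across a cut joins $Z$ and $Z'$. Then the two observations give the solution of $(I,A)$. There are $O(n^4)$ subproblems, so an iteration is in NC.

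Weight 1 is trivial. Assume all weights up to $m$ are solved, and consider a weight in $(m,2m]$. For a plain subproblem, let $Z,Z'$ be the children of a minimal cluster with more than $m$ points. All subproblems needed have weight at most $m$, so one iteration solves it.

For a general subproblem, let $Z,Z'$ be the children of the smallest cluster that contains $A$ and consists of more than $m$ initial clusters. Then $(Z,A)$ and $(I,Z\cup Z')$ have weight at most $m$. The other parts are plain and have weight at most $2m$, so a second iteration solves it. Hence $2\lceil\log_2n\rceil$ iterations suffice. □

## 6. Final Remarks and Further Research

The large spread in Theorem 3.5 is essential to the threshold. For coordinates of $O(\log n)$ bits, executing the procedure of Section 4.1 phase by phase is an NC algorithm for every inverse polylogarithmic $\varepsilon$. At the other extreme, programs of unrestricted width show that the case $\varepsilon=0$ is P-hard for $d\ge2$, as is the greedy triangulation [9].

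The two bounds also match away from the threshold. An algorithm with the running time of Theorem 4.5 and $2^{o(\varepsilon^{1-d})}(nB)^{O(1)}$ processors would evaluate programs in time $(w\log L)^{O(1)}$ with $2^{o(w)}L^{O(1)}$ processors. It would thus beat pointer jumping through the $2^w$ states of the registers.

We have not tried to reduce the polynomial factor in Theorem 4.5. It remains open whether near-linear work can be combined with polylogarithmic time at arbitrary spread, for constant $\varepsilon$ and unit-cost arithmetic. Our lower bound also uses the Euclidean metric, since a cone must be unrolled without distortion. We do not know whether the same threshold holds under the $L_1$ and $L_\infty$ metrics.
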